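# Slopes versus segments: how far the compressed PGM-index can be optimised in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressed PGM-index covers $n$ keys with the minimum number $m$ of segments of error $\varepsilon$, and then minimises the number of distinct slopes of those segments. Its authors observed that shorter segments share slopes more easily, and left open how to balance the two quantities.

We determine how well this can be done in polynomial time, for one level of the index, with any fixed error $\varepsilon$ measured at the keys. Let $\mathrm{opt}(t)$ be the fewest segments attainable with $t$ slopes. We give an algorithm that uses $t$ slopes and at most $\mathrm{opt}(t)+m-1$ segments. We prove that guaranteeing $\mathrm{opt}(t)+(1-\delta)m$ is NP-hard for every $\delta>0$.

We then allow more slopes. With $\alpha t$ slopes, for a constant $\alpha\ge1$, the excess falls to $6m/\alpha$, and under the Unique Games Conjecture an excess of $(1-\delta)m/(2\alpha)$ is NP-hard. If only $m^{1-\delta}$ extra segments are allowed, the fewest slopes of an $m$-segment model is NP-hard to approximate within $2^{\log^{1-\delta}n}$. The original compressor can use $m-1$ slopes where one suffices.

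## 1. Introduction

A learned index replaces the nodes of a search tree with a small model of the map from keys to positions. Its size depends on how many pieces the model has and on how many bits each piece takes. These two quantities are usually optimised one after the other.

In this paper, we ask how well they can be optimised together in the PGM-index of Ferragina and Vinciguerra [6]. Let $k_0<\dots<k_{n-1}$ be $n\geq 2$ rational keys and let $\varepsilon\ge1$ be an integer. A *PLA-model* partitions the keys into *segments* of consecutive keys. Each segment has a line $f$ with $|f(k_i)-i|\le\varepsilon$ for all its keys. We write $m$ for the minimum number of segments.

A model with $m'$ segments and $t$ distinct slopes can keep the slopes in a table and spend $\lceil\log t\rceil$ bits per segment to refer to them. The best size under this encoding is governed by

$$\mathrm{opt}(t)=\text{the fewest segments of a PLA-model with at most } t \text{ distinct slopes}.$$

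We write $t^*$ for the least $t$ such that $\mathrm{opt}(t)=m$.

**Background and related work.** The compressor of [6] has two steps. It computes $m$ segments with the greedy algorithm of O'Rourke [13], and then finds the fewest slopes for *those* segments [6, Lemma 3]. Section 6.3 of [6] proposes to study the interaction between the two steps. The time-series compressors Sim-Piece and Mix-Piece [9, 10] likewise build segments and then group those with compatible slopes.

Later theory has studied the number of segments on random keys [2, 5] and the bits needed to store a given model [4]. We know of no approximation guarantee or hardness result for choosing breakpoints and shared slopes together. The problem resembles finding a path with few distinct labels [7], but its geometry both enables our algorithms and restricts the reductions available.

**Our contribution.** Our results concern one level of the index, with exact arithmetic and with the error measured at the keys, as in [6, Lemma 1]. The lower bounds hold for every fixed $\varepsilon$ and for integer keys polynomially bounded in $n$.

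1. We show that the two-step compressor can use $m-1$ slopes when $t^*=1$ (Section 2).
2. We give a polynomial-time algorithm with $t$ slopes and at most $\mathrm{opt}(t)+m-1$ segments. A second algorithm trades more slopes for fewer segments (Section 3).
3. We prove that the coefficient of $m$ in the first bound is optimal unless P = NP (Section 4).
4. We prove that, under the Unique Games Conjecture (UGC) [8], it is NP-hard to improve the second trade-off by more than a constant factor. We also show that approximating $t^*$ is NP-hard when few extra segments are allowed (Section 5).

A proof of the UGC was recently announced [12]. We keep it as an explicit hypothesis in the one theorem that needs it.

| Slopes | Segments | Status |
|---|---|---|
| $t$ | $\mathrm{opt}(t)+m-1$ | polynomial time (Theorem 1) |
| $t$ | $\mathrm{opt}(t)+(1-\delta)m$ | NP-hard (Theorem 3) |
| $\alpha t$ | $\mathrm{opt}(t)+6m/\alpha$ | polynomial time (Theorems 1 and 2) |
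| $\alpha t$ | $\mathrm{opt}(t)+(1-\delta)m/(2\alpha)$ | NP-hard under the UGC (Theorem 4) |
| $t^*$ | $2m-1$ | polynomial time (Theorem 1) |
| $2^{\log^{1-\delta}n}\,t^*$ | $m+m^{1-\delta}$ | NP-hard (Theorem 5) |

*Table 1. Guarantees on both quantities at once, for constants $\alpha\ge1$ and $0<\delta<1$.*

## 2. The slope-sharing problem

### 2.1 Pitches and blocks

A *range* is a set of consecutive keys. A slope $s$ fits a range if and only if $|s(k_j-k_i)-(j-i)|\le2\varepsilon$ for all its keys $k_i<k_j$. For two or more keys, the fitting slopes, if there are any, form a closed interval. Its right end is one of the positive numbers $(j-i+2\varepsilon)/(k_j-k_i)$.

We may therefore raise every slope of a model to the next such number. A slope used only by single keys can be replaced arbitrarily. This keeps the model valid and does not increase the number of distinct slopes.

It is convenient to use the *pitch* $\sigma=1/s>0$. By the above, a set $\Sigma$ of $O(n^2)$ candidate pitches suffices. A range $J$ *admits* $\sigma$ if and only if

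$$\text{the residuals } k_i-\sigma i \text{ of the keys of } J \text{ lie in an interval of length } 2\varepsilon\sigma. \tag{1}$$

The admitted pitches form an interval $I(J)$, which can only grow when $J$ shrinks.

A *dictionary* is a nonempty finite set $T$ of pitches. Let $\mathrm{seg}(J,T)$ be the fewest ranges that partition $J$ and each admit a pitch of $T$. We write $\mathrm{seg}(T)$ when $J$ is the whole array. Repeatedly taking the longest possible prefix computes these numbers, and $\mathrm{opt}(t)=\min_{|T|\le t}\mathrm{seg}(T)$.

With unrestricted pitches, the same greedy rule gives the segments $G_1,\dots,G_m$ of the PGM-index. We call them *blocks*. By maximality, no segment of any model contains the first keys of two blocks.

### 2.2 The loss of the two-step compressor

We describe keys by the gaps between them.

**Definition 1.** A *jump* of pitch $\sigma$ is one gap of length $(2\varepsilon+1)\sigma$. A *descent* of pitch $\sigma$ is a sequence of $4\varepsilon$ gaps of length $\sigma/2$. A *tooth* is a jump followed by a descent.

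By (1), the jump admits exactly the pitches in $[\sigma,\infty)$, and the descent exactly those in $[\sigma/3,\sigma]$. Thus a range containing both admits no pitch other than $\sigma$. With pitch $\sigma$, the jump raises the residual by $2\varepsilon\sigma$ and the descent lowers it by the same amount. Any alternating sequence of them therefore admits $\sigma$.

**Proposition 1.** *For every $m\ge2$ there are $O(\varepsilon m)$ integer keys whose $m$ blocks need $m-1$ distinct slopes, although $t^*=1$.*

*Proof.* For $j=1,\dots,m-1$, append a descent, a jump and a descent of pitch $\sigma_j=2(5m+j)$, and then one more gap $\sigma_j/2$. The keys spanned by the first three parts admit only $\sigma_j$, and the next key violates (1). These keys are thus the block $G_j$, and the last key of the array is $G_m$.

Now cut inside the $m-1$ jumps instead. Each of the $m$ resulting ranges has at most $8\varepsilon+1$ gaps, all in $[5m,6m]$. Its residuals for the pitch $5m$ vary by at most $(8\varepsilon+1)m\le2\varepsilon\cdot5m$. ∎

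## 3. The algorithms

### 3.1 An exact budget of slopes

We may assume $t\le m$. Fix a pitch $\hat\sigma_j\in I(G_j)$ for every block. The *bracket* of a dictionary $T$ at $j$ is the pair $(a,b)$ of consecutive elements of $T\cup\{\pm\infty\}$ with $a\le\hat\sigma_j<b$. An infinite end is never used as a pitch.

For a range $J\subseteq G_j$, the interval $I(J)$ contains $\hat\sigma_j$. Hence

$$J\subseteq G_j \text{ admits a pitch of } T \iff J \text{ admits } a \text{ or } b. \tag{2}$$

The *dictionary graph* has a source $-\infty$, a sink $+\infty$, and $t$ layers that are copies of $\Sigma$. The source is joined to the first layer, and all layers are joined to the sink. A pitch $a$ is joined to every $b>a$ in the next layer. The source-sink paths are exactly the dictionaries $T\subseteq\Sigma$ with $|T|\le t$.

**Theorem 1.** *Given $t$, one can compute in polynomial time a PLA-model with at most $t$ slopes and at most $\mathrm{opt}(t)+m-1$ segments.*

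*Proof.* Give the arc $(a,b)$ the weight $\sum_{j:\,a\le\hat\sigma_j<b}\mathrm{seg}(G_j,\{a,b\})$. By (2), the path $T$ has weight $\sum_j\mathrm{seg}(G_j,T)\ge\mathrm{seg}(T)$. Cutting an optimal model at the $m-1$ block boundaries shows that its dictionary has weight at most $\mathrm{opt}(t)+m-1$. So a shortest path gives the required dictionary. ∎

Trying $t=1,2,\dots$ yields a model with at most $t^*$ slopes and $2m-1$ segments.

### 3.2 A relaxed budget of slopes

The previous algorithm may lose a segment at every block boundary. With more slopes, we can cross most boundaries without loss.

Call *head* $j$ of a model the segment that contains the first key of $G_j$. It consists of a suffix of $G_{j-1}$, possibly empty, and a nonempty prefix of $G_j$. The $m$ heads are distinct, and every other segment lies inside one block.

A *configuration* of $G_j$ is a tuple $(a,b,x,y)$. Here $(a,b)$ is a possible bracket at $j$, and $x\ge1$, $y\ge0$ are integers with $x+y\le|G_j|$ and with $y=0$ if $j=m$. We require that the first $x$ keys of $G_j$ admit $a$ or $b$, and likewise the last $y$ keys. The *cost* of the configuration is $\mathrm{seg}(J,\{a,b\})$, where $J$ is the rest of the block.

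We solve a linear program of polynomial size with the following unknowns.

- A unit flow in the dictionary graph. We write $\mu(\sigma)$ for the total flow through the copies of $\sigma$, so $\mu(\Sigma)\le t$.
- For each $j$, a distribution $P_j$ on the configurations of $G_j$. The probability of a bracket $(a,b)$ equals the total flow on the arcs $(a,b)$.
- For each $j\ge2$, a distribution $Q_j$ on the triples $(y,x,\sigma)$ such that the last $y$ keys of $G_{j-1}$ and the first $x$ keys of $G_j$ together admit $\sigma$. The law of $y$ is the same as in $P_{j-1}$, and the law of $x$ is the same as in $P_j$. Each $\sigma$ has probability at most $\mu(\sigma)$.

We minimise $m+\sum_j\mathbb E_{P_j}[\text{cost}]$. By (2), an optimal model gives a feasible solution, so the minimum is at most $\mathrm{opt}(t)$.

**Theorem 2.** *Given $t$ and a rational $\alpha\ge2$, one can compute in polynomial time a PLA-model with at most $\alpha t$ slopes and at most $\mathrm{opt}(t)+5m/(\alpha-1)$ segments.*

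*Proof.* Let $\kappa=\alpha-1$. We first apply systematic sampling to $\mu$. Put $\sigma$ in $T_1$ if the interval $\big(\sum_{\sigma'<\sigma}\mu(\sigma'),\ \sum_{\sigma'\le\sigma}\mu(\sigma')\big]$ contains a multiple of $1/\kappa$. Then $|T_1|\le\kappa t$, and $T_1$ meets every interval of $\mu$-mass at least $1/\kappa$.

Decompose the flow into polynomially many paths, and draw a path $T_0$ according to their weights. We show that $\mathbb E[\mathrm{seg}(T_0\cup T_1)]\le\mathrm{opt}(t)+5m/\kappa$. The algorithm tries every path.

*Coupling the blocks.* Independently of $T_0$, we draw configurations $C_j\sim P_j$ from left to right, starting with $C_1\sim P_1$. Let $F$ and $F'$ be the distribution functions of $y$ under $P_{j-1}$ and of $x$ under $P_j$.

Given the value $y$ of $C_{j-1}$, draw $u$ uniformly in $(F(y-1),F(y)]$, so that $u$ is uniform in $(0,1]$. Let $u'\in(0,1]$ be $1-u-1/\kappa$ modulo 1. Let $x$ be least with $F'(x)\ge u'$, and draw $C_j$ from $P_j$ conditioned on $x$. Since $u'$ is uniform, $C_j$ has law $P_j$.

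Suppose that $u<1-1/\kappa$. A triple $(\tilde y,\tilde x,\sigma)\sim Q_j$ has $\tilde y\ge y$ and $\tilde x\ge x$ with probability at least $1-u-u'=1/\kappa$. In that event, the head defined by $y$ and $x$ admits $\sigma$. The interval of pitches of this head therefore has mass at least $1/\kappa$, and it meets $T_1$.

*Making the configurations usable.* Let $O_j$ be the maximal interval that contains $\hat\sigma_j$ and avoids $T_1$; it is empty if $\hat\sigma_j\in T_1$. Call a configuration *exceptional* if $a$ or $b$ lies in $O_j$. This has probability $q\le\mu(O_j)<1/\kappa$ under $P_j$.

If a configuration is not exceptional, $T_1$ has an element between $\hat\sigma_j$ and each finite end of the bracket, endpoints included. Every subrange of $G_j$ that admits $a$ or $b$ then admits a pitch of $T_1$.

Draw $C'_j$ from $P_j$ conditioned on the bracket of $T_0$. It has law $P_j$ and is independent of $C_j$. Use $C_j$ if neither of the two is exceptional, and use $C'_j$ otherwise. An exceptional $C$ is used with probability $P_j(C)$. Any other $C$ is used with probability $P_j(C)(1-q)+qP_j(C)=P_j(C)$. The expected cost is thus unchanged. In both cases, the prefix, the suffix and each middle segment admit pitches of $T_0\cup T_1$.

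*Counting.* Head 1 takes one segment. Head $j\ge2$ takes at most two, since we can cut it at the block boundary. It takes one unless $u\ge1-1/\kappa$ or one of $C_{j-1},C'_{j-1},C_j,C'_j$ is exceptional. These events have total probability at most $5/\kappa$. ∎

Using Theorem 1 for $\alpha\le6$ and Theorem 2 for $\alpha>6$, the excess is at most $6m/\alpha$.

## 4. The lower bound for an exact budget

We now show that it is NP-hard to avoid losing one segment for almost every block. We reduce from Label Cover. An instance is a bipartite multigraph $(U,V,E)$ without isolated vertices, with a map $\pi_e:[K]\to[K]$ on each edge. A labelling $r$ satisfies $e=(u,v)$ if $\pi_e(r(u))=r(v)$.

For every $\delta>0$ there is a constant $K$ for which it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than $\delta|E|$ edges [1, 14]. Number the vertices $1,\dots,N$, with $U$ first. By repeating all edges equally often, we may assume $N(K+2)\le\delta|E|$.

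In our reduction, a label of $u$ determines how many keys one segment covers in an arithmetic progression. Different labels give coprime lengths. The Chinese remainder theorem then lets us prescribe, for each label separately, the keys left over at a block boundary. These keys will fit in one segment only if $v$ has the correct label.

### 4.1 The pitches

Set

$$D=7NK^2,\quad S=(2N+1)D,\quad \Gamma=8\varepsilon KS^2,\quad B=7\varepsilon\Gamma/D,\quad g_w=\Gamma+2Dw.$$

A pitch is *close* to the vertex $w$ if $|\sigma-g_w|<D$. No pitch is close to two vertices, and all close pitches lie in $[\Gamma,\Gamma+S]\subseteq[\Gamma,2\Gamma]$. A dictionary is *regular* if it consists of exactly one pitch close to each vertex.

By (1), in a progression with gap $g_w$, a pitch $\sigma\ne g_w$ can cover up to

$$\mathrm{cap}_w(\sigma)=\lfloor2\varepsilon\sigma/|\sigma-g_w|\rfloor+1$$

consecutive keys, and no more.

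For $r\in[K]$, let $\ell_r=1+4\varepsilon\Gamma K!\,r$. As in Gödel's $\beta$-function, these numbers are pairwise coprime: a common prime factor of $\ell_r$ and $\ell_{r'}$ would divide $r'\ell_r-r\ell_{r'}=r'-r$, and hence $K!$. The *label pitches* are

$$\sigma_{u,r}=g_u\,\frac{\ell_r-1}{\ell_r-1+2\varepsilon}\quad(u\in U),\qquad \sigma_{v,r}=g_v+r\quad(v\in V).$$

Then $0<g_u-\sigma_{u,r}\le1$ and $\mathrm{cap}_u(\sigma_{u,r})=\ell_r$. We need three more facts.

- **(a)** If $\sigma$ is not close to $w$, then $\mathrm{cap}_w(\sigma)\le2\varepsilon(g_w/D+1)+1\le B$.
- **(b)** For every label pitch, $\mathrm{cap}_w(\sigma_{w,r})\ge2\varepsilon\Gamma/K=2NKB$.
- **(c)** For $u\in U$, the function $\mathrm{cap}_u$ is strictly decreasing on the label pitches of $V$. Indeed, these are integers in $(g_u,g_u+S)$, and $2\varepsilon\sigma/(\sigma-g_u)$ drops by at least $2\varepsilon g_u/S^2\ge1$ from one to the next.

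### 4.2 Saws and tracks

A *saw* is a sequence of $h$ teeth of the same pitch $\sigma$.

**Lemma 1.** *Let $\sigma$ be a label pitch and let $T$ be regular. The saw takes one segment if $\sigma\in T$, and exactly $h+1$ segments otherwise.*

*Proof.* The saw admits $\sigma$. Its jumps and descents have $2h+1$ endpoints, and a segment with another pitch contains at most two of them. This gives the lower bound.

For the upper bound, take any $\sigma'\in T$. If $\sigma'<\sigma$, cut inside every jump. If $\sigma'=\sigma+\nu$ with $\nu>0$, cut just before the last key of every descent. Relative to the first key of a resulting range, the other residuals are $2\varepsilon\sigma-i\sigma/2-(i+1)\nu$ for $0\le i<4\varepsilon$. They lie in $[0,2\varepsilon\sigma']$, because $\nu\le S\le\sigma/(8\varepsilon)$. ∎

Next we define the *test* of an edge $e=(u,v)$. Let $g=g_u$. Up to translation and renumbering, its keys form a *left run* and a *right run*:

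$$k_i=gi\quad(-n_e<i\le0),\qquad k_i=g\,(i+2\varepsilon-\tfrac12)\quad(1\le i\le n'_e).$$

We call these keys *flat*. For each $q\in[K]$, we replace the flat key of index $2q-1$ with the *spike*

$$k_{2q-1}=\sigma_{v,q}\,(2q-1+2\varepsilon).$$

A spike exceeds the flat key it replaces by an amount in $(g/2,g)$, since $S(2K+2\varepsilon)<g/2$. So the keys remain increasing.

Let $X_q=\mathrm{cap}_u(\sigma_{v,q})$ and $\Pi=\prod_r\ell_r$. Both $X_q\le B$ and $2q$ are smaller than every $\ell_r$. Choose $n_e,n'_e\in[2\Pi,3\Pi)$ such that

$$n_e\equiv X_{\pi_e(r)},\qquad n'_e\equiv2\pi_e(r)\pmod{\ell_r}\qquad\text{for all } r\in[K].$$

Define $c_{e,r}=\lfloor n_e/\ell_r\rfloor+\lfloor n'_e/\ell_r\rfloor+1$.

The *track* of $u$ consists of the tests of its edges, one after the other. The last key of a test and the first key of the next are the two ends of a tooth of pitch $g$.

**Lemma 2.** *With the pitch $g$, the track takes at most $\deg(u)+1$ segments. Moreover, let $T$ be regular with $\sigma_{u,r}\in T$, and let $c=\sum_{e\ni u}c_{e,r}$.*

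1. *The track takes at least $c$ segments with $T$.*
2. *If $T$ consists of label pitches, it defines a labelling. If this labelling violates $d$ edges at $u$, the track takes at least $c+d$ segments, and exactly $c$ if $d=0$.*

*Proof.* Cut every test between $k_0$ and $k_1$. In each resulting range, the flat keys have equal residuals for the pitch $g$, and all other residuals exceed these by an amount in $[0,2\varepsilon g]$. This proves the first claim.

*Lower bounds.* Since $g\notin T$, no segment contains a whole tooth, so no segment meets two tests. Fix $e=(u,v)$, and let $q=\pi_e(r)$ and $\ell=\ell_r$. Mark the keys of the test with indices $1-X_q-i\ell$ and $2q+i\ell$, for $i\ge0$. There are $c_{e,r}+1$ marked keys, and all are flat.

By (a) and (b), every pitch of $T$ has $\mathrm{cap}_u\le\ell$. Hence two marked keys of the same run cannot share a segment. The test thus meets at least $c_{e,r}+1$ segments, unless one segment contains the *centre* $\{k_{1-X_q},\dots,k_{2q}\}$. In that case it meets at least $c_{e,r}$.

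Suppose that the centre admits a label pitch $\sigma$. It contains $k_0$ and the spike $k_{2q-1}$, so (1) gives $\sigma\ge\sigma_{v,q}$. In particular, $\sigma$ belongs to a vertex of $V$. The centre also contains $X_q$ keys of the left run, so $\mathrm{cap}_u(\sigma)\ge X_q$. By (c), $\sigma=\sigma_{v,q}$. Thus the test of a violated edge meets at least $c_{e,r}+1$ segments.

*Upper bound.* Suppose $d=0$. For $\sigma=\sigma_{v,q}$, all residuals of the centre lie in $[0,2\varepsilon\sigma]$:

- On the left they equal $(\sigma-g)|i|$, with $|i|<X_q$.
- At flat keys on the right they equal $g(2\varepsilon-\frac12)-(\sigma-g)i$, and $(\sigma-g)i\le2KS\le g$.
- At a spike $q'\le q$ they exceed the flat value, and are at most $2\varepsilon\sigma$ because $\sigma_{v,q'}\le\sigma$.

Split the rest of the two runs into ranges of $\ell$ keys, with pitch $\sigma=\sigma_{u,r}$. Measure residuals from the flat value at the first index of the range. The flat keys then have residuals from $0$ to $(\ell-1)(g-\sigma)=2\varepsilon\sigma$. A spike occurs only among the first $2K$ keys, so its residual lies in $[0,2K+g]\subseteq[0,2\varepsilon\sigma]$.

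Finally, the first range of a left run absorbs the inner keys of the preceding tooth. Their residuals are $i(\sigma-g/2)$ for $1\le i\le4\varepsilon$, and these also lie in $[0,2\varepsilon\sigma]$. ∎

### 4.3 The reduction

Let $R=NK(|E|+2)+\sum_{e,r}c_{e,r}$ and $Z=\lceil2BR\rceil$. For each vertex $w$ and label $r$, let

$$b_{w,r}=\lceil Z/\mathrm{cap}_w(\sigma_{w,r})\rceil+\sum_{e\ni w}c_{e,r},\qquad h_{w,r}=b_{w,r}+|E|,$$

where the sum is omitted for $w\in V$. The *pieces* of $w$ are:

- an *anchor*, which is a progression of $Z$ keys with gap $g_w$;
- for each $r\in[K]$, a saw with $h_{w,r}$ teeth of pitch $\sigma_{w,r}$;
- its track, if $w\in U$.

We concatenate all pieces, separated by gaps of length $2\Gamma(2\varepsilon+2)$. No segment with a close pitch crosses such a gap. Multiplying by $2\prod_r(\ell_r-1+2\varepsilon)$ makes the keys integers and only rescales the pitches. Since $K$ and $\varepsilon$ are constants, the number of keys and their values are polynomially bounded.

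**Theorem 3.** *Fix $\varepsilon\ge1$ and $0<\delta<1$. Given the keys and integers $t$ and $M$, it is NP-hard to distinguish $\mathrm{opt}(t)\le M$ from $\mathrm{opt}(t)\ge M+(1-\delta)m$.*

*Proof.* Let $t=N$, $M_w=\sum_r(h_{w,r}+1)$ and $M=\sum_w(M_w-|E|)$. By (b),

$$M+|E|\le\sum_wM_w\le Z/(2B)+R\le Z/B.$$

Let $|T|\le N$. If $T$ is not regular, some vertex has no close pitch. By (a), its anchor alone meets at least $Z/B\ge M+|E|$ segments.

Suppose now that $T$ is regular. If the pitch close to $w$ is not a label pitch, the saws of $w$ take $M_w$ segments by Lemma 1. If it is $\sigma_{w,r}$, they take $M_w-h_{w,r}$ segments. In the latter case the anchor and the track take at least $b_{w,r}$ more, by (a), (b) and Lemma 2, for a total of at least $M_w-|E|$.

Consequently $\mathrm{seg}(T)\ge M+|E|$ unless $T$ consists of label pitches. If it does, and its labelling violates $d$ edges, then $\mathrm{seg}(T)\ge M+d$, with equality when $d=0$.

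Thus $\mathrm{opt}(N)\le M$ for satisfiable instances, and $\mathrm{opt}(N)\ge M+(1-\delta)|E|$ in the other case. With unrestricted pitches, each anchor and each saw is one segment. Lemma 2 then gives $m\le|E|+N(K+2)\le(1+\delta)|E|$. The gap is at least $(1-2\delta)m$, and we rescale $\delta$. ∎

## 5. The lower bounds for a relaxed budget

The previous reduction relies on a budget with no spare slope. We now give a construction that works for all budgets at once.

### 5.1 The simulation of chains

**Definition 2.** A *chain* has $L$ stages, and stage $j$ has a variable $v_j\in[N]$. For each $j<L$ it has a *link* $R_j\subseteq\{-K,\dots,K\}^2$. The link is closed under increasing either coordinate if $j$ is odd, and under decreasing either coordinate if $j$ is even.

A *labelling* gives each stage a label $r_j\in\{-K,\dots,K\}$. It *violates* link $j$ if $(r_j,r_{j+1})\notin R_j$. Its *size* is the number of distinct pairs $(v_j,r_j)$.

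We first encode a chain by integer heights $y(p)$ at integer points $p$, which we call *stations*. Set

$$\eta=4KL+2,\quad \top=2\eta+1,\quad \Delta=4\eta+1,\quad F=\eta(8L+1),$$
$$D=2F+5,\quad P=2D+6K+3,\quad H=6(N+1)\Delta P.$$

Let $p_j=(j-1)P$. Let $c_j=0$ for odd $j$ and $c_j=H$ for even $j$. Label $r$ at stage $j$ corresponds to the line

$$f_{j,r}(p)=c_j+(v_j\Delta+r)(p-p_j).$$

For $|r|\le\top$ and $|p-p_j|\le P$, we have $|f_{j,r}(p)-c_j|\le H/6$. The stations are $0,\dots,p_L+4L$, and they are of three kinds.

*Cores.* Core $j$ consists of the stations $p_j+i$ for $0\le i\le4L$. Their heights are $f_{j,0}(p_j+i)+(-1)^i(H+1-\eta)$.

*Gates.* Let $j<L$ be odd. A *left gate* with threshold $\theta$ at station $p$ has height $f_{j,\theta}(p)+(H-1)$. A *right gate* has height $f_{j+1,\theta}(p)-(H-1)$.

Let $q(r)$ be the least $r'$ with $(r,r')\in R_j$, or $\top$ if there is none. The function $q$ is nonincreasing. Starting at $p_j+D+1$, place a triple of stations for each $r=-K,\dots,K$, in this order:

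1. a neutral station;
2. a left gate with threshold $r+1$, or $\top$ if $r=K$;
3. a right gate with threshold $q(r)$.

Every gate is at distance at least $D$ from $p_j$ and from $p_{j+1}$.

For even $j$, apply the same recipe to $-R_j$, with heights $f_{j,-\theta}(p)-(H-1)$ for left gates and $f_{j+1,-\theta}(p)+(H-1)$ for right gates. This exchanges up and down, so we argue only for odd links.

*Neutral stations.* These, and all remaining stations, have height $H/2$.

To obtain keys, interpolate $y$ linearly between stations. With $\gamma=10\varepsilon H$, let

$$k_i=(H/\varepsilon)\,i+y(i/\gamma),\qquad 0\le i\le\gamma(p_L+4L).$$

Consecutive stations differ in height by at most $3H$, so the keys increase. Multiplying by $\gamma$ makes them integers. Their number and their values are polynomial in $L$, $N$ and $K$.

**Lemma 3.** *For every $t$ and every $0\le d\le L$, we have $\mathrm{opt}(t)\le L+d$ if and only if some labelling of size at most $t$ violates at most $d$ links. The labelling can be computed from the model in polynomial time. Moreover, $m\ge L$.*

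*Proof.* Write a pitch as $\sigma=H/\varepsilon+\lambda/\gamma$. The residual of $k_i$ is $y(p)-\lambda p$ at $p=i/\gamma$. By (1), a range admits $\sigma$ if and only if some line of slope $\lambda$ stays within $H+\varepsilon\lambda/\gamma$ of $y$ on that range.

For $|\lambda|\le10H$, this tolerance lies in $[H-1,H+1]$. A segment with two consecutive stations has $|\lambda|\le5H+2\varepsilon|\lambda|/\gamma$, and hence $|\lambda|\le10H$.

*From a labelling to a model.* Say that a line *fits* a station if it is within $H-1$ of it. A line that fits two consecutive stations is also within $H-1$ of $y$ between them. The line $f_{j,r_j}$ fits core $j$, because $H+1-\eta+4KL=H-1$.

Consider an odd link $j$. Between the two cores, $f_{j,r_j}$ fits all neutral stations, all right gates, and the left gates of threshold at most $r_j$. Likewise, $f_{j+1,r_{j+1}}$ fits all neutral stations, all left gates, and the right gates of threshold at most $r_{j+1}$.

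If the link is satisfied, change lines at the neutral station of triple $r_j$. The left gates before it have thresholds at most $r_j$. The right gates after it have thresholds at most $q(r_j)\le r_{j+1}$.

If the link is violated, cover the stations strictly between the two cores with the extra line $f_{j,r_j}+H/2$. Their heights lie in $[-H/6,7H/6]$, so the error is at most $5H/6$. The extra line adds no new slope.

*From a model to a labelling.* Take a model with at most $2L$ segments. Core $j$ has $4L+1$ stations, so some segment $S_j$ contains three consecutive ones. Let $e$ be the difference between its line and $f_{j,0}$, and let $\tau_j$ be the slope of $e$.

At these three stations we have $e\ge-\eta$ when $i$ is even, and $e\le\eta$ when $i$ is odd. It follows that $|\tau_j|\le2\eta$ and that $|e|\le\eta$ at the middle station. Hence $|e(p_j)|\le F$.

Let $r_j$ be the label nearest to $\tau_j$, with ties broken upwards. Since $\Delta>4\eta$, the slope $v_j\Delta+\tau_j$ determines $(v_j,r_j)$. The size of the labelling is thus at most the number of slopes of the model.

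Let $j$ be odd, and suppose that $S_j$ contains a left gate of link $j$ with threshold $\theta$ at $p$. Then $e(p)\ge\theta(p-p_j)-2$, so

$$\tau_j\ge\theta-(F+2)/D>\theta-\tfrac12.$$

Therefore $\theta\ne\top$ and $r_j\ge\theta$. Similarly, suppose that $S_{j+1}$ contains a right gate of link $j$ with threshold $\theta$. Its difference from $f_{j+1,0}$ is then at most $-\theta(p_{j+1}-p)+2$ at $p$. This gives $\theta\ne\top$ and $r_{j+1}\ge\theta$.

So $S_j$ ends before the left gate of triple $r_j$. Together with the mirror argument for even links, this shows that $S_1,\dots,S_L$ are distinct and in order. In particular, $m\ge L$.

If $S_{j+1}$ immediately follows $S_j$, it contains the right gate of triple $r_j$, and the link is satisfied. Every violated link thus accounts for an additional segment. ∎

### 5.2 A constant factor of extra slopes

We use the following theorem of O'Donnell, Wu and Zhou [11]. Assume the UGC. For every $\xi>0$ there is a constant $q$ such that, for a system $E$ of equations $z_u-z_v=c$ with integers $|c|\le q$, it is NP-hard to distinguish two cases:

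- some integer assignment satisfies a fraction $1-\xi$ of the equations;
- no integer assignment satisfies more than a fraction $\xi$.

Weights are removed by repeating equations. We may also assume $u\ne v$. Indeed, equations with $u=v$ either reveal the case or form a fraction at most $2\xi$, which we delete.

Our chain alternates many times between the two sides of an equation. Unless their labels agree exactly, every step uses up a label, and links must be violated at regular intervals.

**Theorem 4.** *Assume the UGC, and fix $\varepsilon\ge1$, $\alpha\ge1$ and $0<\delta<1/(4\alpha)$. Given the keys and $t$, it is NP-hard to distinguish*

$$\mathrm{opt}(t)\le(1+\delta)\,m\qquad\text{from}\qquad\mathrm{opt}(\lfloor\alpha t\rfloor)\ge\Big(1+\frac1{2\alpha}-\delta\Big)\,m.$$

*Proof.* Let $\xi$ be small, $K=\lceil q/\xi\rceil$ and $B=|E|^3/\xi$. The chain has variables $e^+$ and $e^-$ for each equation $e$, and we set $t=2|E|$.

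Draw a triple $(e,a,b)$ as follows. The equation $e$ is uniform, say $z_u-z_v=c$. Given $e$, the equation $a$ is uniform among those whose first unknown is $z_u$. Independently, $b$ is uniform among those whose second unknown is $z_v$. Each of $a$ and $b$ is then uniform in $E$.

For each triple of probability $p>0$, create a *gadget* of $2\lceil Bp/2\rceil$ stages, with variables $a^+,b^-,a^+,b^-,\dots$. Its odd links are $r+r'\ge c$ and its even links are $r+r'\le c$. Join the gadgets by links that allow all pairs. Then $B\le L\le(1+2\xi)B$. Each gadget can be labelled without violations, so $m=L$ by Lemma 3.

*First case.* Add a random common shift to the assignment, and reduce modulo $2K+1$ into $\{-K,\dots,K\}$. A satisfied equation is lost with probability at most $q/(2K+1)\le\xi$. So some assignment in this range satisfies a fraction $1-2\xi$.

Label $e^+$ by the value of the first unknown of $e$, and $e^-$ by minus the value of the second. This labelling has size $t$. It violates links only in the gadgets of unsatisfied equations, so at most $2\xi B+2|E|^3\le4\xi L$ of them.

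*Second case.* Take a labelling of size at most $\alpha t$. Let $\mathcal L(x)$ be the set of labels used at the variable $x$, which is nonempty. For a random triple, let $W=|\mathcal L(a^+)|+|\mathcal L(b^-)|$. Then $\mathbb E[W]\le2\alpha$. Let $\chi$ indicate that $r+r'=c$ for some $r\in\mathcal L(a^+)$ and $r'\in\mathcal L(b^-)$.

We decode the lists at random in the usual way. Each unknown independently tosses a fair coin. On heads, it takes a random label of $\mathcal L(a^+)$, for a random equation $a$ in which it comes first. On tails, it takes minus a random label of $\mathcal L(b^-)$, for a random equation $b$ in which it comes second. If no such equation exists, it takes 0. Comparing the expected fraction of satisfied equations with $\xi$ gives

$$\xi\ \ge\ \mathbb E\left[\frac{\chi}{4\,|\mathcal L(a^+)|\,|\mathcal L(b^-)|}\right]\ \ge\ \mathbb E[\chi/W^2].$$

By the Cauchy–Schwarz inequality, $\mathbb E[\chi/W]\le\sqrt\xi$.

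In a gadget, give a stage with label $r$ the *value* $r$ if its variable is $a^+$, and $c-r$ otherwise. The value cannot increase across a satisfied link. If $\chi=0$, it strictly decreases, so any $W$ consecutive links include a violated one. Such a gadget has at least $Bp/W-1$ violations. By Jensen's inequality, the total is at least

$$B\,\mathbb E[(1-\chi)/W]-|E|^3\ \ge\ B\Big(\frac1{2\alpha}-\sqrt\xi-\xi\Big).$$

For small enough $\xi$, Lemma 3 gives the claim. ∎

### 5.3 Few extra segments

Let $\Phi$ be a conjunction of monotone DNF formulas, and let $w(\Phi)\ge1$ be the fewest true variables in a satisfying assignment. Dinur and Safra [3] proved that approximating $w(\Phi)$ within $2^{\log^{1-\delta}|\Phi|}$ is NP-hard for every fixed $\delta>0$. We evaluate $\Phi$ with a chain whose labels are the Boolean variables.

**Theorem 5.** *Fix $\varepsilon\ge1$ and $0<\delta<1$. It is NP-hard to compute a PLA-model with at most $m+m^{1-\delta}$ segments and at most $2^{\log^{1-\delta}n}\,t^*$ slopes.*

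*Proof.* Number the Boolean variables $1,\dots,K-1$, and let $\Phi$ have $L_0$ occurrences of them. Write $\rho=(8L_0)^{\lceil1/\delta\rceil}$ copies of $\Phi$ in a row.

Create one stage for each occurrence, and let its *target* $z_j$ be the number of that Boolean variable. Add a dummy stage with target 0 at each end. All stages have the same chain variable. The *state* of stage $j$ is $s_j=(-1)^{j+1}\operatorname{sign}(r_j-z_j)$. The links require:

- $s_{j+1}\le s_j$, inside a term;
- $s_{j+1}\le s_j+1$, between terms of the same DNF;
- $s_j\ge0$ and $s_{j+1}\le0$, between DNFs and next to the dummy stages.

Each condition is preserved by increasing $s_j$ or decreasing $s_{j+1}$, so these are valid links.

Given a satisfying assignment, choose a true term in each DNF. Use state $-1$ before it, $0$ on it and $+1$ after it. Give the first dummy state $+1$ and the last state $-1$. The nonzero states need only the labels $\pm K$, and no link is violated. By Lemma 3, $m=L$ and $t^*\le w(\Phi)+2\le3w(\Phi)$.

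Conversely, a model with at most $m+m^{1-\delta}$ segments and $t$ slopes gives a labelling of size at most $t$. Since $\rho\le L\le3\rho L_0$, it violates at most $L^{1-\delta}<\rho/2$ links. A link touches at most two copies of $\Phi$, so some copy touches no violated link.

In each DNF of that copy, take the first term whose last state is nonnegative. It exists by the third rule. Its first state is at most 0, by the second or third rule. By the first rule, all its states are 0, so all its variables occur as labels. The labels used therefore give a satisfying assignment with at most $t$ true variables.

This would approximate $w(\Phi)$ within $3\cdot2^{\log^{1-\delta}n}$. As $n$ is polynomial in $|\Phi|$, this factor is eventually smaller than $2^{\log^{1-\delta/2}|\Phi|}$. ∎

## 6. Conclusions and future work

We have studied the joint choice of segments and slopes proposed in [6]. Optimising them separately can lose a factor $m-1$ in the number of slopes. With an exact budget of slopes, the best polynomial-time guarantee of the form $\mathrm{opt}(t)+cm$ has $c=1$, unless P = NP. With a budget $\alpha$ times larger it has $c=\Theta(1/\alpha)$, assuming also the UGC.

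For $\alpha>1$ we have not determined the constant, which lies between $1/(2\alpha)$ and $\min\{1,5/(\alpha-1)\}$. Our algorithms are polynomial but far from linear, and we have not tested them on real data. A near-linear version of Theorem 1 would make the trade-off usable at the scale of the experiments in [6].
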